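# An Optimal Derivative-Free Method for Natural Residual Equations of Monotone Problems, and the Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Derivative-free projection methods are applied to image restoration through the equation $\min\{p,Bp+h\}=0$, whose operator need not be monotone. This article studies what can be achieved from values of such an operator alone. Let $G$ be the natural residual formed from a monotone $L$-Lipschitz operator and a closed convex function. Suppose that $L$ is known and that a solution lies within distance $R$ of the initial point. A matrix-free method with one evaluation of $G$ per iteration is shown to reach residual $O((1+L)^2R/t)$. For $t\ge L\ge1$, no deterministic method that sees only $G$ has a better dimension-free order. For complementarity problems started at the origin, the bound improves to $O((1+L)R/t)$. Up to logarithmic factors, Nesterov's acceleration remains possible for strongly convex quadratic objectives and for the image restoration equation started at the origin. It is impossible for general strongly convex objectives: in high dimension, deterministic methods need $\Omega(L^{3/4})$ evaluations at condition number $L$, even when the constraint set is known.

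**INDEX TERMS** Derivative-free algorithm, natural residual, oracle complexity, acceleration, image restoration.

## I. INTRODUCTION

This article concerns the equation

$$G(v):=v-\operatorname{prox}_\psi\big(v-F(v)\big)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz, and $\psi$ is proper, closed and convex. The operator $G$ is the *natural residual*. If $\psi$ is the indicator function of a convex set $\Omega$, then (1) is the variational inequality for $F$ on $\Omega$. For $\Omega=\mathbb R^n_+$ it reads $\min\{v,F(v)\}=0$ [1].

The projection scheme of Solodov and Svaiter [2] has given rise to many derivative-free methods, which need only a routine that evaluates $G$; see [3] for a recent one. Xiao *et al.* [4] brought $\ell_1$-regularized least squares into this setting by means of

$$G(p)=\min\{p,Bp+h\},\quad B=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\quad h=\tau\mathbf 1+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix},\quad\tau>0.\tag{2}$$

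Abubakar *et al.* [5] proposed a three-term Hestenes-Stiefel method for monotone equations and applied it to (2), regarding this operator as monotone.

That is justified when $\|B\|\le4$ [6], but not in general. Take scalar data with $A^TA=\ell\ge30$, $b=0$ and $\tau=1$. The only solution is $p^*=0$. At $p=(1+3/\ell,\,1)$ we have $G(p)=(1+3/\ell,\,-2)$, so

$$\langle G(p),p-p^*\rangle\le-\tfrac17\|G(p)\|^2 .$$

Thus the separation property on which projection methods rest fails. The theory of weak Minty operators does not apply either, since it requires the coefficient on the right to be below the reciprocal of the Lipschitz constant [7].

If $F$ and $\psi$ are available separately, the difficulty disappears, because $F$ can be rescaled. Anchored methods then reach residual $O(LR/t)$ [8]–[11], which is optimal [8], [12], and gradient problems can be accelerated [13]. Much less is known when only $G$ is available. This is the position of the methods above, and of any solver that treats a forward-backward map as a black box. Fukushima [14] used $-G$ as a descent direction for a gap function, with a line search that evaluates $F$. Fox and Shamma [15] explained the stability of related continuous-time dynamics by passivity.

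We ask how hard (1) is when only $G$ can be evaluated and $L$ is arbitrarily large. We prove the following, where $R$ bounds the initial distance to a solution.

1. With $L$ known, residual $O((1+L)^2R/t)$ is always attainable (Theorem 6). For $t\ge L\ge1$ this order is optimal among deterministic methods in high dimension (Theorem 8). Hiding $F$ and $\psi$ inside $G$ therefore costs a factor of order $L$.
2. If $\psi$ is positively homogeneous and the initial point is the origin, this factor disappears (Theorem 6). This covers (2) for every $A$.
3. Strongly convex quadratic problems, and (2) started at the origin, can be solved at the accelerated rate up to logarithms, given bounds on their parameters (Theorem 14).
4. For nonquadratic objectives of condition number $L$, deterministic methods need $\Omega(L^{3/4})$ evaluations in high dimension, even on a known set (Theorem 10). Quadratic objectives need only $O(\sqrt L\log^2L)$. So quadratics are not the worst case here, although they are when the gradient is available.

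To our knowledge these bounds are new. The closest obstruction to acceleration that we know is due to Dragomir *et al.* [16]. It concerns smoothness relative to a general Bregman kernel, whereas our objectives are smooth and strongly convex in the Euclidean norm.

## II. ALGORITHM

*Definition 1:* The proximal map of $\psi$ is
$$\operatorname{prox}_\psi(z):=\arg\min_y\{\psi(y)+\tfrac12\|y-z\|^2\}.$$
We write $T:=I-G$. The *conic case* is that in which $\psi$ is positively homogeneous and the initial point is $v_0=0$.

Both $\operatorname{prox}_\psi$ and $I-\operatorname{prox}_\psi$ are nonexpansive, and $y=\operatorname{prox}_\psi(z)$ if and only if $z-y\in\partial\psi(y)$. In particular, $T$ is $(1+L)$-Lipschitz. Norms and indicator functions of closed convex cones are positively homogeneous.

The method below is a variant of the anchored Popov scheme [9], [10], and its weights are the usual anchoring weights. Its direction is filtered so that every iterate is a convex combination of $v_0$ and earlier values of $T$. This property will take the place of the monotonicity of $G$.

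**Algorithm 1**

**Step 0.** Choose $v_0$ and put $\alpha:=1/(2+2L)$. Let $a_0:=0$ in the conic case and $a_0:=1/\alpha$ otherwise, and let $a_t:=a_0+t$. Set $d_0:=0$ and $t:=1$.

**Step 1.** Compute $w_t:=(v_0+a_{t-1}v_{t-1}+d_{t-1})/a_t$.

**Step 2.** Compute $d_t:=\dfrac{\alpha}{1+\alpha}\big(-a_tG(w_t)+d_{t-1}\big)$.

**Step 3.** Compute $v_t:=(v_0+a_{t-1}v_{t-1}+d_t)/a_t$.

**Step 4.** Increase $t$ by one and return to Step 1.

*Remark 2:* Put $y_t:=T(w_t)$, $g_t:=v_t-y_t$ and $\Delta_t:=d_t-d_{t-1}$. Then $v_t-w_t=\Delta_t/a_t$, and Step 2 is equivalent to

$$d_t=-\alpha a_tg_t.\tag{3}$$

## III. CONVERGENCE ANALYSIS

The following assumptions are used. Monotonicity of $G$ is not among them.

(A1) $F$ is monotone on $\mathbb R^n$, and $\psi$ is proper, closed and convex.

(A2) $F$ is $L$-Lipschitz on $\mathbb R^n$.

(A3) Equation (1) has a solution $v^*$ with $\|v_0-v^*\|\le R$.

By translation we take $v_0=0$. Replacing $F$ by $F-F(v^*)$ and $\psi$ by $\psi+\langle F(v^*),\cdot-v^*\rangle-\psi(v^*)$ does not change $G$. We may therefore assume in this section that

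$$F(v^*)=0,\qquad\psi\ge0=\psi(v^*).\tag{4}$$

A positively homogeneous $\psi$ satisfies $\psi(y)=\langle\nu,y\rangle$ for all $\nu\in\partial\psi(y)$. Since the original data satisfy $-F(v^*)\in\partial\psi(v^*)$, the replacement preserves the conic case.

*Lemma 3:* Let $\nu_t:=w_t-F(w_t)-y_t\in\partial\psi(y_t)$. Then

$$g_t=F(v_t)+\nu_t+e_t,\qquad\alpha a_t\|e_t\|\le\tfrac12\|\Delta_t\|,\tag{5}$$

and

$$\|G(v_t)\|\le\frac{4(1+L)}{a_t}\max\{\|d_t\|,\|d_{t-1}\|\}.\tag{6}$$

*Proof:* The identity in (5) holds with $e_t=v_t-w_t+F(w_t)-F(v_t)$, whose norm is at most $(1+L)\|\Delta_t\|/a_t$. Also $y_t=\operatorname{prox}_\psi(v_t-F(v_t)-e_t)$, so $\|G(v_t)\|\le\|g_t\|+\|e_t\|$. Now (3) and (5) give (6). ■

Fix $N\ge1$ and put $p_t:=a_ta_{t-1}(v_t-v_{t-1})$. For a sequence of vectors $z=(z_t)$, define the linear functional

$$\mathcal L(z):=\sum_{t=2}^N\langle z_t-z_{t-1},p_t\rangle+a_N\langle z_N,v_N-v^*\rangle.$$

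By (A1) and (4), $\mathcal L$ is nonnegative on the sequence $(F(v_t))$. The same reasoning does not apply to $(\nu_t)$, because $\nu_t$ is a subgradient at $y_t$ and not at $v_t$. The next lemma is the main step. Its quantity $\beta_t$ is an averaged relative of the gap and storage functions in [14], [15].

*Lemma 4:* Every $v_t$ lies in the convex hull of $v_0,y_1,\dots,y_t$. Moreover, with $\kappa_t:=\psi(y_t)-\langle\nu_t,y_t\rangle$,

$$\alpha\mathcal L(\nu)\ge\kappa_1.\tag{7}$$

In the conic case all $\kappa_t$ vanish.

*Proof:* The last assertion follows from homogeneity. Let $\rho:=1/(1+\alpha)$ and $s_t:=a_tv_t$. Step 3 and (3) give $s_t=\rho(s_{t-1}+\alpha a_ty_t)$, and hence

$$s_t=\sum_{j=1}^t\omega_{tj}y_j,\qquad\omega_{tj}:=\alpha\rho^{t-j+1}a_j .$$

The sums $\sigma_t:=\sum_j\omega_{tj}$ obey $\sigma_0=0$ and $\sigma_t=\rho(\sigma_{t-1}+\alpha a_t)$. Thus $\sigma_t\le a_t$, which proves the first assertion. If $a_0=1/\alpha$, induction gives $\sigma_t=t=a_t-1/\alpha$. In both cases, therefore,

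$$\sigma_t\kappa_j=(a_t-1/\alpha)\kappa_j\quad\text{for all }t,j.\tag{8}$$

Let $D_t(y):=\psi(y)-\kappa_t-\langle\nu_t,y\rangle$. Then $D_t\ge0$ and $D_t(y_t)=0$. Define

$$\beta_t:=\sum_{j\le t}\omega_{tj}D_t(y_j)=\rho\sum_{j<t}\omega_{t-1,j}D_t(y_j)\ge0,$$

so that $\beta_1=0$. For $t\ge2$ and $y\in\operatorname{dom}\psi$,
$$\langle\nu_t-\nu_{t-1},y\rangle=D_{t-1}(y)-D_t(y)-(\kappa_t-\kappa_{t-1}).$$
It follows that

$$\begin{aligned}\langle\nu_t-\nu_{t-1},y_t\rangle&\ge-(\kappa_t-\kappa_{t-1}),\\
\langle\nu_t-\nu_{t-1},s_{t-1}\rangle&=\beta_{t-1}-\beta_t/\rho-\sigma_{t-1}(\kappa_t-\kappa_{t-1}).\end{aligned}$$

Furthermore,

$$p_t=a_{t-1}s_t-a_ts_{t-1}=\rho\alpha a_ta_{t-1}y_t-\rho(1+\alpha a_t)s_{t-1}.$$

Combining these relations with (8) and with $\rho(1+\alpha a_t)\le1+\alpha a_{t-1}$, we obtain

$$\langle\nu_t-\nu_{t-1},p_t\rangle\ge(1+\alpha a_t)\beta_t-(1+\alpha a_{t-1})\beta_{t-1}-\frac{\kappa_t-\kappa_{t-1}}{\alpha}.\tag{9}$$

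By (4), $\langle\nu_N,s_N\rangle\ge-\sigma_N\kappa_N-\beta_N$ and $\langle\nu_N,v^*\rangle\le-\kappa_N$. Hence (8) gives

$$a_N\langle\nu_N,v_N-v^*\rangle\ge\kappa_N/\alpha-\beta_N .$$

Adding this to the sum of (9) over $t=2,\dots,N$ yields $\mathcal L(\nu)\ge\alpha a_N\beta_N+\kappa_1/\alpha$. ■

*Lemma 5:* The directions are bounded. With $\vartheta:=a_0/a_1$,

$$\tfrac14\|d_N-v^*\|^2\le\tfrac12R^2+\tfrac32\vartheta\|d_1\|^2-\kappa_1.\tag{10}$$

*Proof:* Step 3 gives $p_t=a_t(d_t-v_t)$, $p_{t+1}=a_t(d_{t+1}-v_t)$ and $p_1=a_0d_1$. Summation by parts therefore shows that

$$\mathcal L(z)=-\sum_{t=1}^{N-1}\langle a_tz_t,\Delta_{t+1}\rangle-\vartheta\langle a_1z_1,d_1\rangle+\langle a_Nz_N,d_N-v^*\rangle .$$

Let $\Sigma:=\sum_{t=1}^N\|\Delta_t\|^2$. From (3) and the identity $\sum_{t<N}\langle d_t,\Delta_{t+1}\rangle=\frac12\|d_N\|^2-\frac12\Sigma$, we get

$$\alpha\mathcal L(g)=\tfrac12\|v^*\|^2-\tfrac12\|d_N-v^*\|^2-\tfrac12\Sigma+\vartheta\|d_1\|^2 .$$

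From (5),

$$\begin{aligned}\alpha|\mathcal L(e)|&\le\tfrac12\sum_{t<N}\|\Delta_t\|\|\Delta_{t+1}\|+\tfrac12\|\Delta_N\|\|d_N-v^*\|+\tfrac12\vartheta\|d_1\|^2\\&\le\tfrac12\Sigma+\tfrac14\|d_N-v^*\|^2+\tfrac12\vartheta\|d_1\|^2 .\end{aligned}$$

Finally, (5), (7) and the monotonicity of $F$ give $\kappa_1\le\alpha\mathcal L(g)-\alpha\mathcal L(e)$. This proves (10). ■

*Theorem 6:* Under (A1)–(A3), Algorithm 1 satisfies, for all $t\ge1$,

$$\|G(v_t)\|\le\frac{15(1+L)(2+L)R}{t+2+2L}.\tag{11}$$

In the conic case, where $a_0=0$, the bound is instead

$$\|G(v_t)\|\le\frac{10(1+L)R}{t}.\tag{12}$$

In both cases $\{v_t\}$ is bounded and its cluster points solve (1). If $v_0\in\operatorname{dom}\psi$, all $v_t$ lie in $\operatorname{dom}\psi$.

*Proof:* In the conic case $\vartheta=\kappa_1=0$. Then (10) gives $\|d_N\|\le(1+\sqrt2)R$ for all $N$, and (6) gives (12).

Otherwise $w_1=0$ and $d_1=-G(0)=y_1$. By (4) and nonexpansiveness, $\|y_1-v^*\|$ and $\|\nu_1\|$ are at most $(1+L)R$. Thus

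$$\|d_1\|\le(2+L)R,\qquad-\kappa_1\le\langle\nu_1,y_1\rangle\le(1+L)(2+L)R^2 .$$

By (10), $\|d_N-v^*\|^2\le10(2+L)^2R^2$. Hence $\|d_N\|\le\frac{15}4(2+L)R$, and (6) gives (11).

Boundedness follows from $v_t=a_t^{-1}\sum_{j\le t}d_j$. The remaining assertions follow from the continuity of $G$ and Lemma 4. ■

## IV. WORST-CASE EXAMPLES

In this section a *residual method* is any deterministic rule that evaluates $G$ at $N$ adaptively chosen points and then returns a point $\bar v$. It knows the problem parameters and has unlimited memory and computing power. Its points need not be feasible or lie in the span of earlier values. The initial point is $0$.

For $L\ge1$, the order of (12) is optimal already for $\psi=0$ [8], [12]. To treat (11), we use the classical resisting-oracle argument [17]. Let $E_j\subset\mathbb R^m$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$.

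*Lemma 7:* Let $r+N\le m$, and let $\Psi:\mathbb R^m\to\mathbb R^m$ satisfy $\Psi(E_j)\subset E_{j+1}$ for $r\le j<r+N$. Consider a deterministic method that makes $N$ queries to $v\mapsto U\Psi(U^Tv)$ and returns $\bar v$. In each of the following settings, there is a matrix $U$ with $m$ orthonormal columns for which $U^T\bar v\in E_{r+N}$.

(i) The space is $\mathbb R^{m+N+1}$.

(ii) The space is $(\mathbb R^{N+2})^m$, and column $j$ must be supported in block $j$.

*Proof:* Fix the first $r$ columns. When query $k$ arrives, choose column $r+k$ orthogonal to the earlier columns and to the first $k$ queries. At the end, choose the remaining columns successively, each orthogonal to the earlier columns, to all queries and to $\bar v$. The dimensions permit these choices.

Then $U^T$ maps query $k$ into $E_{r+k-1}$. The answer to it involves only the first $r+k$ columns, so it can be given when the query is made. Also $U^T\bar v\in E_{r+N}$. ■

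### A. MONOTONE OPERATORS

The next example uses the standard tridiagonal skew matrix. The extra factor $L$ comes from coupling it to the constraint.

*Theorem 8:* Let $N\ge L\ge1$ and $R>0$. For every residual method in $\mathbb R^{5N+2}$, there are an affine monotone $L$-Lipschitz $F$ and a half-space $\Omega\ni0$, both accessible only through $G$, such that (1) has a solution of norm $R$ and

$$\|G(\bar v)\|\ge\frac{L^2R}{17N}.$$

*Proof:* On $\mathbb R^{4N}$ let $(Sz)_i:=\frac L4(z_{i+1}-z_{i-1})$, with $z_0=z_{4N+1}=0$. Then $S$ is skew and $\|S\|\le L/2$. Put $\gamma:=L/(3\sqrt N)$ and define $q\in\mathbb R^{4N}$ by

$$q_{2j-1}:=0,\qquad q_{2j}:=\gamma\min\{j/N,1\}.$$

The only nonzero entries of $Sq$ are those with indices $1,3,\dots,2N-1$, and they equal $L\gamma/(4N)$. Hence $c:=q-Sq$ satisfies

$$\|c\|^2\le2N\gamma^2+\frac{L^2\gamma^2}{16N}\le\frac{L^2}4 .$$

For $(\xi,z)\in\mathbb R\times\mathbb R^{4N}$ and a constant $C\ge0$, let

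$$F(\xi,z):=\big(-\langle c,z\rangle-C,\ (\xi-R)c+Sz\big),\qquad\Omega:=\{\xi\le R\}.$$

The linear part of $F$ is skew with norm at most $L$, and $(R,0)$ is a solution. Wherever $\xi+\langle c,z\rangle+C\ge R$, the natural residual equals

$$\Psi(\xi,z):=\big(\xi-R,\ (\xi-R)c+Sz\big),$$

which does not depend on $C$.

Let $V_j:=\{\xi(1,q)+(0,z):\xi\in\mathbb R,\ z\in E_j\}$. A direct computation gives

$$\Psi\big(\xi(1,q)+(0,z)\big)=(\xi-R)(1,q)+(0,\ RSq+Sz).\tag{13}$$

Thus $\Psi(V_j)\subset V_{j+1}$ for $2N\le j<4N$. Apply Lemma 7(i) with $r=2N+1$, in an orthonormal basis adapted to these subspaces. We obtain $U$ with $U^T\bar v\in V_{3N}$.

The operator $UF(U^T\cdot)$ and the half-space $\{v:U^Tv\in\Omega\}$ have natural residual $UG(U^T\cdot)$. Choose $C$ so large that this residual equals $U\Psi(U^T\cdot)$ at all queries and at $\bar v$.

Let $o$ be the indicator vector of the odd coordinates. Then $\|o\|=\sqrt{2N}$, $\langle o,q\rangle=0$ and $\langle o,Sz\rangle=\frac L4z_{4N}$. The inner product of (13) with $(0,o)$ shows that, on $V_{3N}$,

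$$\|\Psi\|\ge\frac{RL\gamma}{4\sqrt{2N}}\ge\frac{L^2R}{17N}.\qquad■$$

### B. GRADIENT OPERATORS

Fix an integer $H\ge2$, and put $m:=H^3$, $\Lambda:=8H^4$ and $\delta:=2/H^2$. On $\mathbb R^m$ define

$$f_0(x):=\frac\Lambda2\sum_{j=1}^{m-1}(x_j-x_{j+1})^2+\frac1{2\Lambda}\sum_{j=1}^m(\Lambda x_j-H)_+^2-x_1+\sum_{j=1}^m(\delta j-8H)x_j .$$

This function is convex, its gradient is $5\Lambda$-Lipschitz, and $f_0(0)=0$. The first sum is Nesterov's chain [13], and increasing offsets are a familiar way of ordering coordinates [17]. The second sum is the only nonquadratic term. It lets the chain act over short ranges and the offsets over long ranges.

Let $\Psi(x)$ be the projection of $-\nabla f_0(x)$ onto the unit $\ell_1$ ball.

*Lemma 9:* If $x\in E_t$ and $0\le t\le m-2$, then

$$\Psi(x)\in E_{t+1},\qquad\|x-\Psi(x)\|^2\ge\frac1{40m}.$$

*Proof:* Put $z:=-\nabla f_0(x)$ and $y:=\Psi(x)$. Let $u_0:=1$, $u_m:=0$, and $u_j:=\Lambda(x_j-x_{j+1})$ for $0<j<m$. Then

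$$z_j=8H-\delta j+u_{j-1}-u_j-(\Lambda x_j-H)_+ .$$

Set $\lambda_t:=8H-\delta(t+2)\ge6H$. We claim that

$$\sum_{j\le t+1}(z_j-\lambda_t)_+\ge1.\tag{14}$$

Suppose not. Let $s$ be the last index with $\Lambda x_s>H$, and let $s=0$ if there is none. For $s\le i\le t$ put $k:=t+1-i$. Since $u_{t+1}=0$,

$$1>\sum_{j=i+1}^{t+1}(z_j-\lambda_t)=u_i+\frac{\delta k(k+1)}2\ge u_i+\frac{k^2}{H^2}.$$

If $s=0$, this contradicts $u_0=1$. If $s\ge1$, it gives

$$\Lambda x_s=\sum_{i=s}^tu_i<\sum_{k\ge1}\Big(1-\frac{k^2}{H^2}\Big)_+<H,$$

which contradicts the choice of $s$. So (14) holds.

The projection has the form $y_j=\operatorname{sign}(z_j)(|z_j|-\lambda)_+$. By (14), $\lambda\ge\lambda_t$ and $\|y\|_1=1$. For $j\ge t+2$ we have $z_j=8H-\delta j\in[0,\lambda_t]$, so $y\in E_{t+1}$. Also $\langle z,y\rangle\ge\lambda\ge6H$.

Convexity gives $f_0(x)+\langle z,x\rangle\le f_0(0)=0$. By smoothness,

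$$f_0(y)\le f_0(x)-\langle z,y-x\rangle+\tfrac{5\Lambda}2\|y-x\|^2\le-6H+\tfrac{5\Lambda}2\|y-x\|^2 .$$

On the other hand, let $\sigma:=\sum_j(y_j)_+\le1$. The Cauchy-Schwarz inequality gives

$$f_0(y)\ge-1-8H\sigma+\frac{(\Lambda\sigma-mH)_+^2}{2\Lambda m}=-1-8H\sigma+\frac H{16}(8\sigma-1)_+^2 .$$

The right side decreases on $[0,1]$, so it is at least $-1-5H$. Therefore $\frac{5\Lambda}2\|y-x\|^2\ge H-1\ge H/2$, as required. ■

*Theorem 10:* Let $H\ge2$ be an integer, and put $m:=H^3$, $L:=40H^4+1$ and $R:=\frac32m^{-1/2}$. Let $\Omega$ be the known group-sparsity ball

$$\Omega:=\Big\{(v^1,\dots,v^m)\in(\mathbb R^m)^m:\ \sum_j\|v^j\|\le1\Big\}.$$

For every residual method with $N=m-2$ evaluations, there is a $1$-strongly convex $f$ with $L$-Lipschitz gradient such that, for $F=\nabla f$,

$$\|v^*\|\le R,\qquad\|G(\bar v)\|\ge R/10 .$$

Hence $\Omega(L^{3/4})$ evaluations are necessary to reach residual below $R/10$.

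*Proof:* Let $U$ be as in Lemma 7(ii) and put $f(v):=\frac12\|v\|^2+f_0(U^Tv)$. Projection onto $\Omega$ acts by soft thresholding of the block norms, so

$$T(v)=P_\Omega\big(-U\nabla f_0(U^Tv)\big)=U\Psi(U^Tv).$$

Evaluating $G$ is equivalent to evaluating $T$. By Lemmas 7 and 9 with $r=0$, we can choose $U$ so that $x:=U^T\bar v\in E_{m-2}$. Then

$$\|G(\bar v)\|\ge\|x-\Psi(x)\|\ge(40m)^{-1/2}\ge R/10 .$$

It remains to bound $v^*=Ux^*$, where $x^*$ minimizes $f_0+\frac12\|\cdot\|^2$ on the unit $\ell_1$ ball. At the vector with all entries $1/m$, this objective is at most $\frac{49}{16}H-6H+\frac12$. At $x^*$ it is at least

$$-1-8H+\frac1{2\Lambda}\sum_j(\Lambda x_j^*-H)_+^2 .$$

Hence $\sum_j(\Lambda x^*_j-H)_+^2\le12\Lambda H=96H^5$. Taking positive parts does not increase the objective, so $x^*\ge0$ by uniqueness. Therefore $\Lambda\|x^*\|\le(\sqrt{96}+1)H^{5/2}$, and $\|x^*\|\le R$. ■

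*Remark 11:* With access to $\nabla f$, this accuracy costs $O(\sqrt L\log L)$ evaluations [13]. With access to $G$ alone, the damped iteration $v\leftarrow v-G(v)/L$, started at $T(0)$, needs $O(L\log L)$. Indeed, it is a generalized conditional gradient method [18] and contracts the objective gap by the factor $1-1/L$. So the optimal exponent lies in $[3/4,1]$. We do not determine it.

## V. IMAGE RESTORATION

For (2) we have $\psi=$ the indicator function of $\mathbb R^n_+$ and $L=2\|A\|^2$. Started at the origin, Algorithm 1 produces $p_t\ge0$ with

$$\|\min\{p_t,Bp_t+h\}\|\le\frac{10(1+2\|A\|^2)\|p^*\|}{t}$$

for every $A$. We now show that the quadratic structure permits a faster rate.

Throughout this section, (A1) and (A3) hold and $F(v)=Bv+h$, where $B$ is symmetric and $0\preceq B\preceq LI$. The solutions of (1) are the minimizers of

$$\Phi(v):=\tfrac12\langle Bv,v\rangle+\langle h,v\rangle+\psi(v).$$

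We write $\|v\|_P^2:=\langle Pv,v\rangle$ and $|v|:=\|v\|_{I+B}$.

For $c\in\mathbb R^n$, put $T_c(x):=T(\frac14c+\frac34x)$. A point $y$ is fixed by $T_c$ if and only if

$$\tfrac14(I-B)(c-y)\in\partial\Phi(y).\tag{15}$$

This is the optimality condition of a strongly convex problem, with quadratic part $\frac34B+\frac14I$. It therefore has a unique solution $J(c)$.

Thus $J$ is a proximal step in the metric $I-B$, which is familiar from the forward-backward envelope [19] but is here indefinite. We compute $J$ by optimistic averaging, as in [20]. We then accelerate the proximal steps, as in [21], [22]. In both lemmas the new point is to control the indefinite part.

*Lemma 12:* Let $\theta:=1/(4\sqrt{1+L})$, $x_0=m_0:=c$ and $y_0:=T_c(c)$. For $k\ge1$ let

$$\begin{aligned}\tilde m_k&:=(1-\theta)m_{k-1}+\theta y_{k-1},&x_k&:=(1-\theta)x_{k-1}+\theta\tilde m_k,\\y_k&:=T_c(x_k),&m_k&:=(1-\theta)m_{k-1}+\theta y_k .\end{aligned}$$

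Then
$$\|m_k-J(c)\|^2\le2(1+L)^2(1+\theta/8)^{-k}\|c-J(c)\|^2.$$

*Proof:* A proximal map is the gradient of a convex function and is nonexpansive. After translating $J(c)$ to $0$, we can therefore write

$$T_c(x)=\nabla\varphi(Qx),\qquad Q:=\tfrac34I-P,\qquad P:=\tfrac34B .$$

Here $\varphi$ is convex, $\nabla\varphi$ is $1$-Lipschitz, and $\varphi\ge0=\varphi(0)$.

Put $z_k:=Qx_k$, $\varphi_k:=\varphi(z_k)$ and $r_k:=y_k-y_{k-1}$. The standard inequalities for such functions give

$$\langle y_k,z_k-z_{k-1}\rangle\ge\varphi_k-\varphi_{k-1}+\tfrac12\|r_k\|^2,\qquad\langle y_k,z_k\rangle\ge\max\{\varphi_k,\|y_k\|^2\}.$$

Since $\theta Q\tilde m_k=(1-\theta)(z_k-z_{k-1})+\theta z_k$ and $\theta\le\frac14$,

$$(1-\theta)(\varphi_k-\varphi_{k-1})+\tfrac38\|r_k\|^2+\theta\langle y_k,z_k\rangle\le\tfrac34\theta\langle y_k,\tilde m_k\rangle-\theta\langle y_k,P\tilde m_k\rangle.\tag{16}$$

The recurrences imply the two identities

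$$\begin{aligned}2\theta\langle y_k,P\tilde m_k\rangle&=\|m_k\|_P^2-(1-\theta)^2\|m_{k-1}\|_P^2+\theta^2\|y_{k-1}\|_P^2-\theta^2\|r_k\|_P^2,\\
\theta\langle y_k,\tilde m_k\rangle&=\theta\|y_k\|^2-\theta\|y_k-m_k\|^2-(1-\theta)\langle m_k-m_{k-1},m_k\rangle-\theta^2\langle y_k,r_k\rangle .\end{aligned}$$

Insert them in (16), and use

$$\tfrac12\theta^2\|r_k\|_P^2\le\tfrac18\|r_k\|^2,\qquad\tfrac34\theta^2|\langle y_k,r_k\rangle|\le\tfrac14\|r_k\|^2+\tfrac\theta{64}\|y_k\|^2 .$$

With $W_k:=\varphi_k+\frac12\|m_k\|_P^2+\frac38\|m_k\|^2$, the result is

$$(1-\theta)(W_k-W_{k-1})\le-\theta\Big[\tfrac{15}{64}\langle y_k,z_k\rangle+\tfrac34\|y_k-m_k\|^2+\tfrac12\|m_k\|_P^2\Big].$$

The bracket is at least $W_k/8$, because

$$W_k\le\tfrac74\langle y_k,z_k\rangle+\tfrac34\|y_k-m_k\|^2+\tfrac12\|m_k\|_P^2 .$$

Hence $(1+\theta/8)W_k\le W_{k-1}$. Finally, $W_0\le\frac34(1+L)^2\|c\|^2$ and $W_k\ge\frac38\|m_k\|^2$. ■

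*Lemma 13:* Suppose that $\Phi(v)-\Phi(v^*)\ge\frac\mu4|v-v^*|^2$ for all $v$, where $0<\mu\le1$. From any $\hat y_0$, one can compute a point $\hat y$ with $|\hat y-v^*|\le\frac12|\hat y_0-v^*|$, using

$$O\Big(\sqrt{\tfrac{1+L}\mu}\,\log\tfrac{2+L}\mu\Big)$$

evaluations of $G$.

*Proof:* Let $K:=\lceil12/\sqrt\mu\rceil$, $\tau_k:=2/(k+1)$ and $\hat u_0:=\hat y_0$. For $k=1,\dots,K$, put

$$c_k:=(1-\tau_k)\hat y_{k-1}+\tau_k\hat u_{k-1},\qquad y_k:=J(c_k).$$

Use Lemma 12 to compute $\hat y_k$ with $|\hat y_k-y_k|\le|c_k-y_k|/(8K^2)$. This takes $O(\sqrt{1+L}\log((2+L)/\mu))$ evaluations. Then put $\hat u_k:=(\hat y_k-(1-\tau_k)\hat y_{k-1})/\tau_k$. We show that $\hat y:=\hat y_K$ has the required property.

Normalize so that $v^*=0$ and $\Phi(0)=0$. Let $y_0=u_0:=\hat y_0$ and

$$u_k:=\frac{y_k-(1-\tau_k)y_{k-1}}{\tau_k},\qquad\tilde u_k:=\frac{c_k-(1-\tau_k)y_{k-1}}{\tau_k}.$$

The function $\Phi-\frac12\|\cdot\|_B^2$ is convex. Testing (15) at the point $(1-\tau_k)y_{k-1}$ gives

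$$\frac{\Phi(y_k)-(1-\tau_k)\Phi(y_{k-1})}{\tau_k^2}\le\tfrac14\langle(I-B)(\tilde u_k-u_k),u_k\rangle-\tfrac12\|u_k\|_B^2\le\tfrac18\big(|\tilde u_k|^2-|u_k|^2\big).$$

For $k=1$ the term $\Phi(y_0)$ is absent. The last step uses $\langle\tilde u_k-u_k,u_k\rangle\le\frac12(\|\tilde u_k\|^2-\|u_k\|^2)$ and $-\langle B\tilde u_k,u_k\rangle\le\frac12(\|\tilde u_k\|_B^2+\|u_k\|_B^2)$.

Define $\mathcal E_0:=|y_0|$ and $\mathcal E_k:=(8\Phi(y_k)/\tau_k^2+|u_k|^2)^{1/2}$. Since $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$,

$$\max\{\mathcal E_k,|\tilde u_k|\}\le\mathcal E_{k-1}+|\tilde u_k-u_{k-1}|.$$

The definitions also give

$$|\tilde u_k-u_{k-1}|\le2K\max_{j<k}|\hat y_j-y_j|,\qquad|\hat y_j-y_j|\le\frac{|\tilde u_j|+|u_j|}{8K^2}\quad(j\ge1).$$

By induction, $\max\{\mathcal E_k,|\tilde u_k|\}\le(1+k/K)\mathcal E_0$ and $|\hat y_k-y_k|\le\mathcal E_0/(2K^2)$. Consequently

$$|y_K|^2\le\frac{4\Phi(y_K)}\mu\le\frac{8\mathcal E_0^2}{\mu K^2}\le\frac{\mathcal E_0^2}{18},$$

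and so $|\hat y_K|\le\mathcal E_0/2$. ■

*Theorem 14:* Let $F(v)=Bv+h$ be as above, let $L$ and $R$ be known, and let $0<\varepsilon\le R$. A point $v\in\operatorname{dom}\psi$ with $\|G(v)\|\le\varepsilon$ can be found from values of $G$ alone, storing a fixed number of vectors, in each of the following cases.

(a) If $B\succeq\mu I$ for a known $\mu\in(0,1]$, the number of evaluations is

$$O\Big(\sqrt{\tfrac{1+L}\mu}\,\log\tfrac{2+L}\mu\,\log\tfrac{(2+L)R}\varepsilon\Big).$$

(b) In the conic case, and in particular for (2) started at the origin, it is

$$O\Big(\sqrt{\tfrac{(1+L)R}\varepsilon}\,\log^2\tfrac{(2+L)R}\varepsilon\Big).$$

*Proof:* (a) Since $B\succeq\frac\mu2(I+B)$, Lemma 13 applies. After $j$ repetitions, $\|\hat y-v^*\|\le2^{-j}\sqrt{1+L}\,R$. The point $v:=T(\hat y)$ lies in $\operatorname{dom}\psi$ and satisfies $\|G(v)\|\le(2+L)(1+L)\|\hat y-v^*\|$.

(b) Put $\mu:=\varepsilon/(2R)$ and $\psi_\mu:=\psi+\frac\mu2\|\cdot\|^2$. Homogeneity gives $\operatorname{prox}_{\psi_\mu}=\operatorname{prox}_\psi/(1+\mu)$. The fixed-point map of the regularized problem is therefore $T/(1+\mu)$, which we can evaluate.

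Its fixed point $v_\mu$ minimizes $\Phi+\frac\mu2\|\cdot\|^2$. Hence $\|v_\mu\|\le R$ and $\|G(v_\mu)\|=\mu\|v_\mu\|\le\varepsilon/2$. Since $B+\mu I\succeq\mu(I+B)$, Lemma 13 applies to the regularized problem. As in (a), we obtain $v\in\operatorname{dom}\psi$ with $(2+L)\|v-v_\mu\|\le\varepsilon/2$, and then $\|G(v)\|\le\varepsilon$. ■

For $L\ge1$, bound (b) is optimal in high dimension up to its logarithmic factor, already for $\psi=0$ [12]. With $\mu=1$ and $\varepsilon=R/20$, bound (a) is $O(\sqrt L\log^2L)$ on every closed convex set. Theorem 10 shows that this bound does not extend to nonquadratic objectives.

## VI. CONCLUSION

Natural residual equations of monotone Lipschitz problems can be solved from residual values alone, however far the residual is from being monotone. For $t\ge L\ge1$, the optimal deterministic dimension-free rate is of order $L^2R/t$. It improves to $LR/t$ for complementarity problems started at the origin. Acceleration survives, up to logarithms, for strongly convex quadratic problems and for the image restoration equation started at the origin. It fails for general strongly convex objectives.

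The methods require a bound on $L$. The new lower bounds are proved for a hidden half-space and for a known group-sparsity ball, not for the orthant. The exact exponent in Remark 11 remains open.

## REFERENCES

[1] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, 1998, pp. 355–369.

[3] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[4] Y. Xiao, Q. Wang, and Q. Hu, "Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing," *Nonlinear Anal.*, vol. 74, pp. 3570–3577, 2011.

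[5] A. B. Abubakar, K. Muangchoo, A. H. Ibrahim, A. B. Muhammad, L. O. Jolaoso, and K. O. Aremu, "A new three-term Hestenes-Stiefel type method for nonlinear monotone operator equations and image restoration," *IEEE Access*, 2021, doi: 10.1109/ACCESS.2021.3053141.

[6] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," *Fixed Point Theory Algorithms Sci. Eng.*, 2021.

[7] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity," in *Proc. ICML*, 2024.

[8] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *Proc. ICML*, 2021.

[9] Q. Tran-Dinh and Y. Luo, "Halpern-type accelerated and splitting algorithms for monotone inclusions," arXiv:2110.08150, 2021.

[10] Y. Cai and W. Zheng, "Accelerated single-call methods for constrained min-max optimization," in *Proc. ICLR*, 2023.

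[11] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, "LongTails: Automated research in optimization," arXiv:2611.13872, 2026.

[12] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

[13] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[14] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Program.*, vol. 53, pp. 99–110, 1992.

[15] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, pp. 561–583, 2013.

[16] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, vol. 194, pp. 41–83, 2022.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

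[18] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, vol. 25, pp. 115–129, 2015.

[19] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in *Proc. IEEE CDC*, 2013.

[20] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," in *Proc. NeurIPS*, 2018.

[21] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, pp. 649–664, 1992.

[22] H. Lin, J. Mairal, and Z. Harchaoui, "Catalyst acceleration for first-order convex optimization: From theory to practice," *J. Mach. Learn. Res.*, vol. 18, no. 212, pp. 1–54, 2018.
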